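\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{Monotonicity of likelihood for the $\lambda$-exponential family without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Monotonicity of likelihood without duality}
\institute{}
\maketitle

\begin{abstract}
Tian, Wong, Yang and Zhang introduced a fixed-point iteration for the maximum likelihood estimate of a $\lambda$-exponential family, and used a generalized convex duality to show that it increases the likelihood when $\lambda < 0$. We give a shorter proof which needs no duality theory. Each step equates two weighted averages of the statistic. Substituting the $\lambda$-th powers of the old and new densities into this equation reduces the theorem to Jensen's inequality. The proof requires fewer hypotheses and bounds the gain in log likelihood from below by a R\'{e}nyi divergence, which we evaluate for the Dirichlet perturbation.

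\keywords{$\lambda$-exponential family \and maximum likelihood estimation \and escort expectation \and R\'{e}nyi divergence \and Dirichlet perturbation.}
\end{abstract}

\section{Introduction} \label{sec:intro}
Fix a measure space $(\X, \nu)$, a measurable statistic $F: \X \rightarrow \R^d$ and a real number $\lambda \neq 0$. All densities below are taken with respect to $\nu$.

\begin{definition}[$\lambda$-exponential family]
The $\lambda$-exponential family with statistic $F$ and parameter set $\Theta \subset \R^d$ consists of the probability densities
\begin{equation} \label{eqn:family}
p_{\theta}(x) = (1 + \lambda \theta \cdot F(x))_+^{1/\lambda} e^{-\varphi(\theta)}, \quad \theta \in \Theta.
\end{equation}
Here $z_+ = \max\{z, 0\}$, and the potential $\varphi(\theta) \in \R$ makes the total mass equal to one.
\end{definition}

This family is due to Wong and Zhang \cite{WZ22}, building on \cite{W18}. It is a reparameterization of the $q$-exponential family \cite{AO11} with $q = 1 - \lambda$, and tends to the exponential family as $\lambda \rightarrow 0$. The role of the expectation parameter is taken by the {\it dual parameter}
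\begin{equation} \label{eqn:dual.parameter}
\eta = \nabla^{(\lambda)} \varphi(\theta) := \frac{\nabla \varphi(\theta)}{1 - \lambda \theta \cdot \nabla \varphi(\theta)},
\end{equation}
whose range we denote by $\Xi$. The family is usually studied through the {\it $\lambda$-duality} between $\varphi$ and the {\it dual potential}
\begin{equation} \label{eqn:psi}
\psi(\eta) := \sup_{\theta \in \Theta} \left\{ \frac{1}{\lambda} \log (1 + \lambda \theta \cdot \eta) - \varphi(\theta) \right\}, \quad \eta \in \Xi.
\end{equation}

Work on estimation in this family includes an online method \cite{KWR24}, proximal algorithms for variational inference and approximate maximum likelihood \cite{GCE24}, and a comparison with other estimators on the simplex \cite{N26}. Tian, Wong, Yang and Zhang \cite{TWYZ25} turned the likelihood equation into a fixed-point iteration. Their main result \cite[Theorem 1]{TWYZ25} is that, for $\lambda < 0$, every step that does not start at a fixed point strictly increases the likelihood. Their proof, the only one we know for the general family, takes place in the dual coordinates. It uses the generalized Fenchel--Young identity and two identities relating the primal and dual gradients to express the likelihood through tangent planes of $e^{\lambda \psi}$. It then appeals to the strict concavity of $e^{\lambda \psi}$, which is supplied by the duality theory, and ends with the inequality of arithmetic and geometric means.

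We keep that last inequality and replace everything before it by one substitution. On the support of the family,
\begin{equation} \label{eqn:affine}
p_{\theta}^{\lambda} = e^{-\lambda \varphi(\theta)} (1 + \lambda \theta \cdot F) \quad \text{is an affine function of } F.
\end{equation}
A step of the iteration makes two averages of $F$ equal, so the same two averages agree on every $p_{\theta}^{\lambda}$. Taking for $\theta$ the old and the new parameter gives an identity for the likelihood ratio, to which Jensen's inequality applies directly. The dual potential does not appear, and no convexity of a potential or of a parameter set is needed.

The ingredients have earlier sources. The formula for $\eta$ as an escort expectation is from \cite{WZ22}, and we include its short proof. The use of \eqref{eqn:affine} to evaluate a R\'{e}nyi divergence appears in \cite{WZ22} and \cite[Proposition 1]{GCE24}. Deriving ascent from Jensen's inequality is the standard pattern for EM and MM algorithms \cite{WL10}. For the $t$-distribution the iteration is that of Kent, Tyler and Vardi \cite{KTV94}, which Meng and van Dyk \cite{MvD97} identified as an EM algorithm by means of the Gaussian scale mixture representation.

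Section \ref{sec:main} recalls the iteration and proves the theorem, together with a lower bound on the gain. In Section \ref{sec:Dirichlet} we compute this bound for the Dirichlet perturbation.

\section{Monotonicity via moment matching} \label{sec:main}
We use only the following properties of the family.

\begin{assumption} \label{ass:main}
The constant $\lambda$ is negative, the set $\Theta$ is open, and the densities have a common support $\mathcal{S}$: for every $\theta \in \Theta$ we have $1 + \lambda \theta \cdot F > 0$ on $\mathcal{S}$ and $\int_{\mathcal{S}} p_{\theta} \, \dd \nu = 1$.
\end{assumption}

All three are part of the setting of \cite{TWYZ25}. From now on, integrals are over $\mathcal{S}$.

\begin{proposition}[Escort expectation \cite{WZ22}] \label{prop:escort}
Under Assumption \ref{ass:main}, for every $\theta \in \Theta$ we have, with both integrals finite,
\begin{equation} \label{eqn:escort}
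\nabla^{(\lambda)} \varphi(\theta) = \frac{\int F p_{\theta}^{1 - \lambda} \, \dd \nu}{\int p_{\theta}^{1 - \lambda} \, \dd \nu}.
\end{equation}
\end{proposition}
\begin{proof}
Differentiate $e^{\varphi(\theta)} = \int (1 + \lambda \theta \cdot F)^{1/\lambda} \, \dd \nu$ under the integral sign.\footnote{This needs no extra hypothesis. If $\Theta$ contains the closed ball of radius $2\epsilon$ about $\theta$, then $2 \epsilon |\lambda| |F| \leq 1 + \lambda \theta \cdot F$ on $\mathcal{S}$. For $|\theta' - \theta| \leq \epsilon$ it follows that $1 + \lambda \theta' \cdot F \geq \frac{1}{2}(1 + \lambda \theta \cdot F)$, so the gradient $F (1 + \lambda \theta' \cdot F)^{1/\lambda - 1}$ is dominated by a constant multiple of $p_{\theta}$.} We get
\[
\nabla \varphi(\theta) = \int \frac{F p_{\theta}}{1 + \lambda \theta \cdot F} \, \dd \nu, \quad \text{hence} \quad 1 - \lambda \theta \cdot \nabla \varphi(\theta) = \int \frac{p_{\theta}}{1 + \lambda \theta \cdot F} \, \dd \nu > 0.
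\]
By \eqref{eqn:affine}, the quotient of these two expressions is \eqref{eqn:escort}. \qed
\end{proof}

Given observations $x_1, \ldots, x_n \in \mathcal{S}$, let $\ell(\theta) := \sum_{i = 1}^n \log p_{\theta}(x_i)$ be the log likelihood. In \cite{TWYZ25} the likelihood equation is written as the {\it fixed point condition}
\begin{equation} \label{eqn:fixed.point}
\nabla^{(\lambda)} \varphi(\theta) = \sum_{i = 1}^n w_i(\theta) F(x_i), \quad w_i(\theta) := \frac{(1 + \lambda \theta \cdot F(x_i))^{-1}}{\sum_{j = 1}^n (1 + \lambda \theta \cdot F(x_j))^{-1}},
\end{equation}
and the iteration is obtained by freezing the weights.

\begin{algorithm}[Fixed-point iteration \cite{TWYZ25}] \label{alg:main}
Start from $\theta(0) \in \Theta$. Given $\theta(k)$, let $\theta(k+1) \in \Theta$ solve
\begin{equation} \label{eqn:update}
\nabla^{(\lambda)} \varphi(\theta(k+1)) = \eta(k+1) := \sum_{i = 1}^n w_i(\theta(k)) F(x_i).
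\end{equation}
\end{algorithm}

A step can be taken exactly when $\eta(k+1) \in \Xi$. In \cite{TWYZ25} this is guaranteed by requiring $\Xi$ to be convex and to contain $F(\mathcal{S})$, and the solution of \eqref{eqn:update} is written $\nabla^{(\lambda)} \psi(\eta(k+1))$ (see Remark \ref{rmk:inverse}). Our theorem applies to any step that can be taken.

\begin{example}[$t$-distribution] \label{eg:t}
The $t$-distributions on $\R^N$ with $r$ degrees of freedom, location $\mu$ and positive definite scale matrix $\Sigma$ form a $\lambda$-exponential family with $\lambda = -2/(r + N)$ and $F(x) = (x, xx^{\top})$. The escort expectation \eqref{eqn:escort} is $(\mu, \Sigma + \mu \mu^{\top})$ \cite[Proposition 3]{GCE24}. Thus \eqref{eqn:update} replaces $\mu$ and $\Sigma$ by the weighted mean and covariance of the data, with weights proportional to $1/(r + (x_i - \mu)^{\top} \Sigma^{-1} (x_i - \mu))$, as in \cite{KTV94}. Here $F(\mathcal{S})$ lies on the boundary of $\Xi$. Nevertheless Assumption \ref{ass:main} holds, and every step can be taken if the data do not lie in an affine hyperplane.
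\end{example}

For densities $f$ and $g$ on $\mathcal{S}$, the {\it R\'{e}nyi divergence} of order $1 - \lambda$ is
\[
D_{1 - \lambda}(g \, \| \, f) := -\frac{1}{\lambda} \log \int g^{1 - \lambda} f^{\lambda} \, \dd \nu.
\]
No property of it is assumed below. The following statement contains \cite[Theorem 1]{TWYZ25}.

\begin{theorem}[Monotonicity of likelihood] \label{thm:main}
Under Assumption \ref{ass:main}, each step of Algorithm \ref{alg:main} satisfies
\begin{equation} \label{eqn:gain}
\ell(\theta(k+1)) - \ell(\theta(k)) \geq n D_{1 - \lambda}\big(p_{\theta(k+1)} \, \| \, p_{\theta(k)}\big) \geq 0.
\end{equation}
If $\theta(k)$ does not satisfy \eqref{eqn:fixed.point}, then $\ell(\theta(k+1)) > \ell(\theta(k))$.
\end{theorem}
\begin{proof}
Write $f = p_{\theta(k)}$, $g = p_{\theta(k+1)}$ and $L = g/f$. By \eqref{eqn:affine} and \eqref{eqn:escort}, the update \eqref{eqn:update} says that
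\begin{equation} \label{eqn:matching}
\frac{\sum_{i = 1}^n h(x_i) f(x_i)^{-\lambda}}{\sum_{i = 1}^n f(x_i)^{-\lambda}} = \frac{\int h \, g^{1 - \lambda} \, \dd \nu}{\int g^{1 - \lambda} \, \dd \nu}
\end{equation}
when $h$ is a component of $F$. This equation is linear in $h$ and also holds for $h = 1$. By \eqref{eqn:affine}, it therefore holds for $h = g^{\lambda}$ and for $h = f^{\lambda}$. Dividing the first of these two instances by the second gives
\begin{equation} \label{eqn:identity}
\frac{1}{n} \sum_{i = 1}^n L(x_i)^{\lambda} = \frac{1}{\int L^{1 - \lambda} f \, \dd \nu}.
\end{equation}
Since $\lambda < 0$, we obtain
\begin{equation} \label{eqn:chain}
\frac{1}{n} \sum_{i = 1}^n \log L(x_i) \geq \frac{1}{\lambda} \log \left( \frac{1}{n} \sum_{i = 1}^n L(x_i)^{\lambda} \right) = -\frac{1}{\lambda} \log \int L^{1 - \lambda} f \, \dd \nu \geq 0,
\end{equation}
which is \eqref{eqn:gain}. Both inequalities are Jensen's: the first for the convex function $\frac{1}{\lambda} \log t$, and the second for the strictly convex function $t^{1 - \lambda}$, using $\int L f \, \dd \nu = 1$.

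The second inequality is strict unless $f = g$ almost everywhere. In that case \eqref{eqn:escort} gives $\nabla^{(\lambda)} \varphi(\theta(k)) = \nabla^{(\lambda)} \varphi(\theta(k+1))$, so $\theta(k)$ satisfies \eqref{eqn:fixed.point} by \eqref{eqn:update}. \qed
\end{proof}

\begin{remark} \label{rmk:inverse}
The fact that $\nabla^{(\lambda)} \psi$ inverts $\nabla^{(\lambda)} \varphi$ is background in \cite{TWYZ25}, and serves here only to match the two ways of writing the algorithm. It can also be checked directly. Let $\eta = \nabla^{(\lambda)} \varphi(\theta)$. For $\theta' \in \Theta$, \eqref{eqn:affine}, \eqref{eqn:escort} and Jensen's inequality give
\[
e^{-\lambda \varphi(\theta')} (1 + \lambda \theta' \cdot \eta) = \frac{\int p_{\theta'}^{\lambda} p_{\theta}^{1 - \lambda} \, \dd \nu}{\int p_{\theta}^{1 - \lambda} \, \dd \nu} \geq \frac{1}{\int p_{\theta}^{1 - \lambda} \, \dd \nu},
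\]
with equality at $\theta' = \theta$. So the supremum in \eqref{eqn:psi} is attained at $\theta$, and $\eta$ minimizes $\eta' \mapsto \psi(\eta') - \frac{1}{\lambda} \log (1 + \lambda \theta \cdot \eta')$. If $\psi$ is differentiable at $\eta$, as the notation $\nabla^{(\lambda)} \psi(\eta)$ presupposes, then $\nabla \psi(\eta) = \theta / (1 + \lambda \theta \cdot \eta)$, and hence $\nabla^{(\lambda)} \psi(\eta) = \theta$.
\end{remark}

\section{Dirichlet perturbation} \label{sec:Dirichlet}
For the main example of \cite{TWYZ25}, the bound \eqref{eqn:gain} has a closed form. Let $\Delta^d$ be the set of probability vectors $a = (a^0, \ldots, a^d)$ with positive entries. Write $a \oplus b$ and $a \ominus b$ for the elements of $\Delta^d$ proportional to $(a^j b^j)_j$ and $(a^j / b^j)_j$, and let $G(a) := (a^0 \cdots a^d)^{1/(1 + d)}$.

Fix $\sigma > 0$. The {\it Dirichlet perturbation} of $a \in \Delta^d$ is the law of $a \oplus Z$, where $Z$ is Dirichlet distributed with all parameters equal to $1/(\sigma(1 + d))$. By \cite[Proposition III.20]{WZ22}, these laws form a $\lambda$-exponential family on $\Delta^d$ with $\lambda = -\sigma$, $\Theta = (-\infty, 0)^d$ and, for $j = 1, \ldots, d$,
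\[
F^j(x) = \frac{x^j}{x^0}, \quad \theta^j = \frac{a^0}{\lambda a^j}, \quad \eta^j = \frac{a^j}{a^0}, \quad \varphi(\theta) = \frac{1}{\lambda (1 + d)} \sum_{l = 1}^d \log (-\theta^l).
\]
Let $a(k)$ correspond to $\theta(k)$. The update formula in the next statement is \cite[Proposition 2]{TWYZ25}; we add the inequality.

\begin{proposition}
Let $m := \frac{1}{n} \sum_{i = 1}^n (x_i \ominus a(k))$ be the arithmetic mean of the residuals. Then $a(k+1) = a(k) \oplus m$ and
\begin{equation} \label{eqn:Dirichlet.gain}
\ell(\theta(k+1)) - \ell(\theta(k)) \geq -\frac{n}{\sigma} \log \big( (1 + d) G(m) \big).
\end{equation}
\end{proposition}
\begin{proof}
Put $a = a(k)$ and $\theta = \theta(k)$. Since $1 + \lambda \theta \cdot F(x) = 1/(x \ominus a)^0$, the weights are $w_i(\theta) = (x_i \ominus a)^0 / (n m^0)$. Hence $\eta^j(k+1) = a^j m^j / (a^0 m^0)$, that is, $a(k+1) = a \oplus m$.

By \eqref{eqn:affine}, $p_{\theta}(x)^{\lambda}$ equals $G(a) \sum_{j = 0}^d x^j / a^j$ times a factor that does not depend on $a$. So the likelihood ratio $L = p_{\theta(k+1)} / p_{\theta(k)}$ satisfies
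\[
L(x)^{\lambda} = G(m) \sum_{j = 0}^d \frac{(x \ominus a)^j}{m^j}.
\]
The sample mean of the right side is $(1 + d) G(m)$, and \eqref{eqn:chain} gives \eqref{eqn:Dirichlet.gain}. \qed
\end{proof}

The right side of \eqref{eqn:Dirichlet.gain} is $n/\sigma$ times the Kullback--Leibler divergence $\sum_j u^j \log (u^j / m^j)$, where $u$ is the uniform probability vector. It vanishes exactly when $m = u$, which is the fixed point condition for this model.

\end{document}
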